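\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Det}{Det}

\begin{document}

\noindent Highlights
\begin{itemize}
\item In the Linkage Model, $K+1$ unphased genomes in general position determine the ancestries and the admixture time, without a reference panel. With $K$ genomes this is impossible.
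\item The number $K$ of ancestral populations can be estimated consistently, even if all individuals have the same ancestry.
\item A test of the Admixture Model against the Linkage Model that needs no allele frequencies.
\end{itemize}

\newpage

\title{Ancestry without a Reference Panel: $K+1$ Genomes are Necessary and Sufficient in the Unsupervised Linkage Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the allele frequencies of the $K$ ancestral populations are unknown, the Admixture Model does not in general determine the ancestries of the individuals, however much data there is. We show that linkage removes this obstacle. We fix the number $N$ of unphased diploid individuals, let the number $M$ of markers grow, and treat the allele frequencies at every marker as unknown parameters.

For ancestries in general position, $N=K+1$ is a sharp threshold. If $N\ge K+1$, we construct a consistent estimator of $K$ and $\sqrt M$-consistent, asymptotically normal estimators of all ancestries and of the admixture time. No unadmixed individuals and no private alleles are needed. If $N\le K$, none of these parameters can be estimated consistently. With $O(K)$ individuals we also recover populations that are invisible at single markers: $8K-7$ individuals with one and the same ancestry suffice. Finally, we give an asymptotic level-$\alpha$ test of the Admixture Model against the Linkage Model. For positive ancestries it is consistent whenever the ancestry vectors are linearly dependent, and otherwise no consistent test exists.
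\end{abstract}

\noindent\textit{Keywords: Linkage Model, Admixture Model, Unsupervised Setting, Identifiability, Number of Populations, Incidental Parameters}

\section{Introduction}

The Admixture Model \citep{pritchard,alexander} describes genotypes through a matrix $Q$, which contains the ancestries of $N$ individuals from $K$ populations, and through the allele frequencies of these populations. The Linkage Model \citep{falush} lets the ancestry of an allele persist along the chromosome. It is refreshed at a rate $r$, which measures the time since admixture.

\citet{heinzelL} studies the maximum likelihood estimator in the Linkage Model and a test for
\begin{equation}\label{eq:test}
H_0: r=\infty\quad\text{vs.}\quad H_1: r<\infty .
\end{equation}
That work concerns the supervised setting, where $K$ and the allele frequencies are given. The same holds for the recent test of \citet{dette} in the Admixture Model. However, the populations that actually mixed often cannot be sampled. \citet{heinzelL} singles out the choice of $K$ in the unsupervised setting as a major challenge, and suggests that the hidden Markov structure might help. We therefore ask: \emph{can $K$, $Q$ and $r$ be learned from the admixed genomes alone, and how many genomes does this take?}

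There are two obstacles. The first is identifiability. Single markers depend only on the product of $Q$ and the matrix of allele frequencies, and this product has many factorizations \citep{hbp,heinzelA}. For independent markers, the column space of $Q$ and its dimension can be estimated with fixed $N$ \citep{chen}. To obtain $Q$ itself, one assumes anchors, i.e.\ unadmixed individuals or private alleles \citep{cabreros,vanwaaij}, or a parametric law for the ancestries of a growing number of individuals \citep{anandkumar}. Moreover, the dimension of the column space can be smaller than $K$. It equals one if all individuals have the same ancestry.

The second obstacle is that every marker brings $K$ new parameters and only $N$ new observations, as in \citet{neyman}. Markov dependence is known to make mixtures identifiable \citep{allman,gassiat} and to allow estimation of their order \citep{lehericy}. These arguments need the law of a block of observations, which one learns from emissions that are constant along the sequence or from many independent sequences. We have neither. In genetics, admixture linkage disequilibrium is used to infer dates and proportions by \citet{loh}, who weight the markers by means of at least one reference population. To our knowledge, no consistent estimator of $Q$ was known in either model without reference data, restrictions of anchor type or distributional assumptions on the parameters.

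We overcome both obstacles with statistics whose expectations are squares of equations that hold for all allele frequencies. Removing incidental parameters by exact moment identities is the idea of functional differencing \citep{bonhomme}. Squares are needed here because the covariance between two markers has an unknown sign, so that unsquared equations may average to zero at wrong parameters as well. Our first step, the estimation of the column space, is that of \citet{chen}. Reading parameters off an eigendecomposition goes back at least to \citet{chang}.

We proceed as follows. First, we define the model and the test. Next, we state the results and illustrate them for two small samples. Finally, we give the proofs.

\section{Models}

Let $Q=(q_{i,k})$ be an $N\times K$ matrix whose rows $q_1,\dots,q_N$ are probability vectors. Individual $i$ is \emph{admixed} if $q_i$ has at least two positive entries. Let $p_m=(p_{k,m})_k\in[0,1]^K$ be the allele frequencies at the bi-allelic marker $m$. The markers lie on one chromosome at known genetic positions $t_1<t_2<\dots$, and $d_m:=t_m-t_{m-1}$.

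\begin{definition}[Unsupervised Linkage Model]
Let $r\in(0,\infty]$. For $i\le N$ and $h\in\{1,2\}$, let $(Z^h_{i,m})_{m\ge1}$ be independent Markov chains with $Z^h_{i,1}\sim q_i$. At marker $m\ge2$, a chain keeps its state with probability $e^{-rd_m}$. Otherwise it is \emph{refreshed}, i.e.\ drawn anew from $q_i$. Given the chains, the alleles $X^h_{i,m}$ are independent, and Bernoulli$(p_{k,m})$ if $Z^h_{i,m}=k$. We observe only the unphased genotypes
\[
G_{i,m}=X^1_{i,m}+X^2_{i,m},\qquad i\le N,\ m\le M .
\]
All of $K,Q,r$ and $p=(p_m)_m$ are unknown. The case $r=\infty$ is the Admixture Model.
\end{definition}

We write $\one$ for a vector of ones and $e_k$ for the unit vectors, and set
\[
x_m:=2p_m-\one,\qquad g_{i,m}:=G_{i,m}-1,\qquad \mu_m:=Qx_m,\qquad
S_i:=\tfrac12\big(\diag(q_i)-q_iq_i^\top\big).
\]
Then $\E g_{i,m}=\mu_{i,m}$. Conditioning on whether a chain is refreshed between two markers $m<m'$ gives
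\begin{equation}\label{eq:gamma}
\gamma_i(m,m'):=\operatorname{Cov}(g_{i,m},g_{i,m'})=e^{-r(t_{m'}-t_m)}\,x_m^\top S_i\,x_{m'} .
\end{equation}

Let $V\subseteq\R^N$ be the column space of $Q$, which contains $\one$. Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto $V^\perp$ and $V\cap\one^\perp$. Their sum is $J:=I-\one\one^\top/N$.

\begin{definition}[Redundancy]
The \emph{redundancy} $\tau=\tau(Q)$ is the largest $n$ such that deleting any $n$ rows of $Q$ leaves its rank unchanged.
\end{definition}

Equivalently, no nonzero vector of $V$ is supported on a set $\mathcal I$ with $|\mathcal I|\le\tau$, i.e.\ the principal submatrices $\Pi_{\mathcal I\mathcal I}$ of these sizes are invertible. We say that $Q$ is in \emph{general position} if any $\min(N,K)$ rows are linearly independent. This holds for Lebesgue-almost every $Q$, and for $N\ge K$ it gives $\tau=N-K$. If all rows are equal, then $\tau=N-1$.

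\begin{definition}[Estimators of the Column Space]\label{def:space}
Let $U_m$ be the symmetric $N\times N$ matrix with entries $g_{i,m}g_{j,m}$ for $i\ne j$ and $2g_{i,m}^2-1$ for $i=j$. Let $\hat\Pi_0$ be the projection onto the eigenvectors of $M^{-1}\sum_{m\le M}JU_mJ$ with eigenvalue larger than $M^{-1/4}$, and let $\hat\Pi:=J-\hat\Pi_0$. Let $\hat\tau$ be the largest $n\ge0$ such that $\det\hat\Pi_{\mathcal I\mathcal I}>M^{-1/4}$ whenever $1\le|\mathcal I|\le n$.
\end{definition}

Since $2g_{i,m}^2-1=(2X^1_{i,m}-1)(2X^2_{i,m}-1)$, we have $\E U_m=\mu_m\mu_m^\top$. In the next definition, $L$ is the window length from Assumption \ref{ass}.

\begin{definition}[Statistical Test]\label{def:test}
Let
\[
\hat\zeta_m:=\sum_{m':\,0<m-m'<L}\tr\big(\hat\Pi U_m\hat\Pi U_{m'}\big),\qquad
T_M:=\frac{\sum_{m\le M}\hat\zeta_m}{\big(\sum_{m\le M}\hat\zeta_m^2\big)^{1/2}},
\]
with $0/0:=0$. We reject $H_0$ in \eqref{eq:test} if $T_M$ exceeds the $(1-\alpha)$-quantile of $\mathcal N(0,1)$.
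\end{definition}

\section{Main Results}

Throughout, $N$ and $K\ge2$ are fixed and $M\to\infty$. For a set $A$ of markers, let $x_A$ be the matrix with columns $x_m$, $m\in A$, and let $t_A:=\sum_{m\in A}t_m$. If $|A|=K-1$, then $P_A:=(\one,x_A)$ is a square matrix. We write $A<A'$ if $\max A<\min A'$.

\begin{assumption}\label{ass}
There are constants $0<\kappa_d\le d_{\rm up}<\infty$, $\sigma>0$ and $L\in\mathbb N$ with the following properties.
\begin{itemize}
\item[(A1)] $d_m\in[\kappa_d,d_{\rm up}]$ for all $m$.
\item[(A2)] Call a set $A$ of $K-1$ markers a \emph{frame} if the smallest singular value of $P_A$ is at least $\sigma$. Call a \emph{window} $\{m,\dots,m+L-1\}$ \emph{good} if it contains four frames $A_1<A_2<A_3<A_4$. The good windows have positive lower density.
\end{itemize}
\end{assumption}

\begin{remark}[Assumptions]
These are conditions (A5) and (A3) of \citet{heinzelL} for the supervised setting. There, one frame per window is required, which is equivalent after enlarging $L$. Indeed, that condition gives $n\ge\eta M$ disjoint windows with a frame among the first $M$ markers, for some $\eta>0$ and all large $M$. Their starting points $s_1<\dots<s_n$ satisfy $\sum_j(s_{j+3}-s_j)\le3M$, so at least half of these gaps are bounded by $6M/(n-3)$. Nothing else is assumed about $p$. In particular, no averages of the allele frequencies have to converge.
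\end{remark}

Our estimators use the data, the positions $t_m$, the length $L$ and an upper bound $r_{\rm ub}<\infty$ for $r$. We call an estimator $\hat\theta$ of $\theta$ \emph{asymptotically normal} if, for some bounded sequence of covariance matrices $\Sigma_M$, the bounded Lipschitz distance between the law of $\sqrt M(\hat\theta-\theta)$ and $\mathcal N(0,\Sigma_M)$ tends to zero. This implies $\hat\theta-\theta=O_{\PP}(M^{-1/2})$. Statements about $\hat Q$ hold after a suitable permutation of its columns.

\begin{theorem}[$K+1$ Individuals Suffice]\label{th:upper}
There are estimators $\hat K,\hat Q,\hat r$ with the following property. Let Assumption \ref{ass} hold and $0<r<r_{\rm ub}$. Let $\rank Q=K$ and $\tau(Q)\ge1$, and let at least one individual be admixed. Then $\PP(\hat K=K)\to1$, and $(\hat Q,\hat r)$ is asymptotically normal.
\end{theorem}

The estimator consists of a quadratic minimization, a search over the scalar $r$ and two eigendecompositions. It uses one auxiliary standard normal vector $y\in\R^N$, and the theorem holds for almost every value of $y$.

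\begin{theorem}[$K$ Individuals Do Not Suffice]\label{th:lower}
Let (A1) hold. Let $Q$ and $Q'$ be ancestry matrices of sizes $N\times K$ and $N\times K'$, each with linearly independent rows, and let $r,r'\in(0,\infty]$. Then there are $L,\sigma$ and random sequences $p,p'$ of allele frequencies in $[1/4,3/4]$, independent of the hidden chains and almost surely satisfying (A2), such that the whole array $(G_{i,m})_{i\le N,\,m\ge1}$ has the same law under $(Q,r,p)$ and under $(Q',r',p')$.
\end{theorem}

By dominated convergence, an estimator that is consistent for every fixed sequence of allele frequencies satisfying (A2) is also consistent for these random sequences. Hence we obtain the threshold.

\begin{corollary}[Sharp Threshold]
Consider ancestry matrices in general position and $0<r<r_{\rm ub}$. Over those with $N\ge K+1$, the parameters $K$, $Q$ and $r$ can be estimated consistently under Assumption \ref{ass}. Over those with $N\le K$, none of the three can, even if $L$ is known. For $Q$ this remains true if $K$ and $r$ are known as well.
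\end{corollary}

In Theorem \ref{th:upper}, $K$ equals the rank of $Q$ and is visible at single markers. The next result needs no assumption on the rank.

\begin{theorem}[Arbitrary Rank]\label{th:rank}
There are estimators $\hat K,\hat Q,\hat r$ with the following property. Let Assumption \ref{ass} hold and $0<r<r_{\rm ub}$. Let all entries of $Q$ be positive and $\tau(Q)\ge8(K-1)$. Then $\PP(\hat K=K)\to1$, $\hat r$ is asymptotically normal and $\hat Q$ is consistent. If the columns of $Q$ are pairwise distinct, then $(\hat Q,\hat r)$ is asymptotically normal.
\end{theorem}

For example, $8K-7$ individuals from one homogeneous admixed population determine how many sources it had, in which proportions they mixed, and when. With more individuals, the condition on $\tau$ can be dropped for $K$ and $r$.

\begin{corollary}[Number of Populations]\label{cor:K}
There are a consistent estimator of $K$ and an asymptotically normal estimator of $r$ that are valid under Assumption \ref{ass} for $0<r<r_{\rm ub}$ and for every $Q$ with positive entries and $N>8K(K-1)$.
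\end{corollary}

Finally, we return to the test problem \eqref{eq:test}.

\begin{theorem}[Unsupervised Test]\label{th:test}
Let Assumption \ref{ass} hold and $N>\rank Q$.
\begin{itemize}
\item[(a)] If $r=\infty$ and all $p_{k,m}$ lie in $[\kappa_p,1-\kappa_p]$ for some $\kappa_p>0$, then $T_M\Rightarrow\mathcal N(0,1)$.
\item[(b)] If $r<\infty$ and the ancestry of some admixed individual lies in the linear span of the other ancestries, then $T_M\to\infty$ in probability.
\end{itemize}
\end{theorem}

If all individuals are admixed, the condition on the ancestries in (b) just says $N>\rank Q$. If $N=\rank Q$, Theorem \ref{th:lower} with $Q'=Q$ and $r'=\infty$ shows that no test of asymptotic level $\alpha<1$ is consistent.

\section{Application to Two Small Samples}

Two examples show where the information comes from.

\subsection{Two Individuals with the Same Ancestry}
The statistic $\eta_m:=g_{1,m}^2+g_{2,m}^2-g_{1,m}g_{2,m}-1$ has mean zero for all allele frequencies. Equation \eqref{eq:UU} below gives
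\[
\E(\eta_m\eta_{m'})=3\gamma_1(m,m')^2 .
\]
Linkage therefore produces a nonnegative autocorrelation of $(\eta_m)$, whatever the signs of the covariances are. The test of Definition \ref{def:test} detects this autocorrelation.

\subsection{Three Individuals and Two Populations}
Let $q_i=(a_i,1-a_i)$ with distinct $a_1,a_2,a_3\in(0,1)$. The space $V$ determines the $a_i$ only up to a common affine map. By \eqref{eq:gamma}, $\gamma_i(m,m')$ is $a_i(1-a_i)$ times a factor that does not depend on $i$. Lemma \ref{lem:square} below lets us estimate the averages of $\gamma_i\gamma_j$, and thus the three numbers $a_i(1-a_i)$ up to a common factor. They determine a parabola on the affine line. Its two zeros are the positions of the two unsampled populations.

\section{Proofs of the Main Results}

We first collect the limit theory and an identity for two markers. Based on these, we prove the four theorems. The constants $\kappa>0$ and $C<\infty$ may change from line to line. They may depend on the parameters, but not on $M$ or on the window. Estimators are defined arbitrarily on events where their formulas are undefined. These events will have probability tending to zero.

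\subsection{Local Averages}

A \emph{local average} is a vector $M^{-1}\sum_{m\le M-L+1}\phi_m$, where the $\phi_m$ are uniformly bounded functions, possibly depending on $M$, of the genotypes in the window starting at $m$. A sequence of random vectors $Y_M$ is \emph{regular with centre} $y_M$ if $y_M$ is deterministic and bounded and $Y_M-y_M$ is a centred local average plus $o_{\PP}(M^{-1/2})$.

\begin{lemma}[Central Limit Result]\label{lem:clt}
Under (A1), a local average has variance $O(1/M)$, and a regular estimator with centre $\theta$ is asymptotically normal.
\end{lemma}

\begin{proof}
By the Cram\'er--Wold device along subsequences, it suffices to consider scalars. Generate the data from independent innovations, one per marker. Each consists of the refresh indicators, the fresh states and uniform variables for the alleles. Let $\phi^b_m$ be the conditional expectation of $\phi_m$ given the innovations at $m-b,\dots,m+L-1$. It equals $\phi_m$ if every chain is refreshed at one of $m-b,\dots,m$. Hence $\E|\phi_m-\phi_m^b|\le C\rho^b$ for some $\rho\in(0,1)$.

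If $b':=m'-m-L\ge b$, then $\phi^{b'}_{m'}-\phi^b_{m'}$ is independent of $\phi_m-\phi^b_m$. Therefore
\[
|\operatorname{Cov}(\phi_m-\phi_m^b,\phi_{m'}-\phi_{m'}^b)|\le C\rho^{\max(b,\,|m-m'|-L)},
\]
and $M^{-1/2}\sum_m(\phi_m-\phi^b_m)$ has variance at most $C(b+L)\rho^b$. The $\phi_m^b$ are bounded and $(b+L)$-dependent, which gives the variance bound. For such a triangular array, the centred sum divided by $\sqrt M$ converges to $\mathcal N(0,v)$ along every subsequence on which its variance tends to $v$ (\citealp{berk}; the case $v=0$ is trivial). Now let $b\to\infty$.
\end{proof}

\begin{lemma}[Operations on Regular Sequences]\label{lem:calc}
Let $\hat\vartheta$ be regular with constant centre $\vartheta$. Let $\Phi_M$ be a local average whose summands depend on parameters, with derivatives up to order two uniformly bounded near the true values, and let $\bar\Phi_M:=\E\Phi_M$.
\begin{itemize}
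\item[(a)] If $Y_M$ is regular with centre $y_M$, and $f$ is smooth near a compact set containing $y_M$ for large $M$, then $f(Y_M)$ is regular with centre $f(y_M)$.
\item[(b)] $\Phi_M(\hat\vartheta)=\Phi_M(\vartheta)+\nabla\bar\Phi_M(\vartheta)(\hat\vartheta-\vartheta)+O_{\PP}(1/M)$. In particular, $\Phi_M(\hat\vartheta)$ is regular with centre $\bar\Phi_M(\vartheta)$.
\item[(c)] Let $\hat\beta\to\beta$ in probability, and $\Phi_M(\hat\beta,\hat\vartheta)=0$ with probability tending to one. If $\bar\Phi_M(\beta,\vartheta)=0$ and $\partial_\beta\bar\Phi_M(\beta,\vartheta)$ has a bounded inverse for large $M$, then $\hat\beta$ is regular with centre $\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (b) are Taylor expansions, using $\nabla\Phi_M-\nabla\bar\Phi_M=O_{\PP}(M^{-1/2})$ at the true value. For (c), write
$0=\Phi_M(\beta,\hat\vartheta)+(\partial_\beta\bar\Phi_M(\beta,\vartheta)+o_{\PP}(1))(\hat\beta-\beta)$
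and apply (b).
\end{proof}

\begin{lemma}[Column Space]\label{lem:space}
Under Assumption \ref{ass}, $\hat\Pi$ is regular with centre $\Pi$. With probability tending to one, $1+\rank\hat\Pi_0=\rank Q$ and $\hat\tau=\tau$.
\end{lemma}

\begin{proof}
The matrix $M^{-1}\sum JU_mJ$ has mean $M^{-1}\sum J\mu_m\mu_m^\top J$, whose range lies in $V\cap\one^\perp$. For $v$ in this space, $a:=Q^\top v$ satisfies $a^\top\one=0$ and $|a|\ge\kappa|v|$. Thus every frame $A$ gives
\[
\sum_{m\in A}(v^\top\mu_m)^2=|P_A^\top a|^2\ge\kappa|v|^2 .
\]
By (A2), for large $M$ the mean has range $V\cap\one^\perp$, and its nonzero eigenvalues lie in $[\kappa,N]$. Near the compact set of such matrices, the spectral projection for the interval $(\kappa/2,\infty)$ is smooth. The remaining empirical eigenvalues are $O_{\PP}(M^{-1/2})$, so this projection equals $\hat\Pi_0$ with probability tending to one. Lemma \ref{lem:calc}(a) gives regularity. The claim about $\hat\tau$ follows from $\det\hat\Pi_{\mathcal I\mathcal I}=\det\Pi_{\mathcal I\mathcal I}+O_{\PP}(M^{-1/2})$.
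\end{proof}

Let $\vartheta$ be $\Pi$ or $(\Pi,r)$. A quantity attached to markers in one window is \emph{estimable given $\vartheta$} if, for all allele frequencies, it equals $\E\phi(G;\vartheta)$ for a known function $\phi$ of the genotypes in that window. We require $\phi$ to be smooth in its second argument near the true value, with derivatives bounded uniformly over the windows. The \emph{empirical version} of an average of such quantities replaces each of them by $\phi(G;\hat\vartheta)$. If $\hat\vartheta$ is regular, then by Lemma \ref{lem:calc}(b) the empirical version is regular, and its centre is the original average.

\subsection{An Identity for Two Markers}

Fix $m<m'$. We write $U,U',\mu,\mu'$ for $U_m,U_{m'},\mu_m,\mu_{m'}$, and $\gamma_i:=\gamma_i(m,m')$, $\Gamma:=\diag(\gamma_1,\dots,\gamma_N)$.

\begin{lemma}[Fourth Moments]
For all $i,j,k,l$,
\begin{equation}\label{eq:UU}
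\E(U_{ij}U'_{kl})=F_{ijkl}+\Gamma_{ik}\Gamma_{jl}+\Gamma_{il}\Gamma_{jk}+2\gamma_i^2\,1_{\{i=j=k=l\}},
\end{equation}
where
\[
F_{ijkl}:=\mu_i\mu_j\mu'_k\mu'_l+\Gamma_{ik}\mu_j\mu'_l+\Gamma_{il}\mu_j\mu'_k+\Gamma_{jk}\mu_i\mu'_l+\Gamma_{jl}\mu_i\mu'_k .
\]
\end{lemma}

\begin{proof}
Let $\epsilon^h_i:=2X^h_{i,m}-1-\mu_i$ and $\bar\epsilon_i:=(\epsilon_i^1+\epsilon_i^2)/2$. Then
\[
U_{ij}=\mu_i\mu_j+(\mu_i\bar\epsilon_j+\bar\epsilon_i\mu_j)+\Xi_{ij},
\]
where $\Xi_{ij}=\bar\epsilon_i\bar\epsilon_j$ for $i\ne j$ and $\Xi_{ii}=\epsilon_i^1\epsilon_i^2$. The same holds at $m'$. The three terms consist of products of centred variables from zero, one and two different haplotypes. Since the $2N$ haplotypes are independent, a product of terms of different order has mean zero. We have $\E(\bar\epsilon_i\bar\epsilon'_k)=\Gamma_{ik}$. Finally, $\E(\Xi_{ij}\Xi'_{kl})$ vanishes unless $\{i,j\}=\{k,l\}$. In that case it equals $\gamma_i\gamma_j$ if $i\ne j$, and $(2\gamma_i)^2$ if $i=j$.
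\end{proof}

The next lemma explains why a single additional individual is enough.

\begin{lemma}[Unbiased Squared Residuals]\label{lem:square}
Let $c\in V^\perp$ have no zero entry. Then each of
\[
\gamma_k\gamma_l,\qquad \gamma_i(\mu_j\mu_k'+\mu_k\mu_j'),\qquad \mu_i\mu_j\mu_k'\mu_l'+\mu_k\mu_l\mu_i'\mu_j'
\]
is a linear combination of the moments \eqref{eq:UU}, with coefficients that are polynomials in the entries of $c$ and their reciprocals. The same holds for $(\gamma_i-\mu^\top B\mu')^2$, where $B$ is any symmetric matrix, with coefficients that are in addition polynomials of degree at most two in $B$.
\end{lemma}

\begin{proof}
Call such linear combinations \emph{available}. As $c^\top\mu=c^\top\mu'=0$, we have
\[
\sum_{i,j}c_ic_j\E(U_{ij}U'_{kl})=2(1+\delta_{kl})c_kc_l\gamma_k\gamma_l .
\]
So all $\gamma_k\gamma_l$ are available, and hence so are all $F_{ijkl}$. Put $T_{ijk}:=c_i\gamma_i\mu_j\mu'_k$. Then
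\[
\sum_lc_lF_{ijkl}=T_{ijk}+T_{jik},\qquad \sum_jc_jF_{ijkl}=T_{kil}+T_{lik}.
\]
It follows that
\[
T_{ijk}+T_{ikj}=(T_{ijk}+T_{jik})-(T_{jik}+T_{kij})+(T_{kij}+T_{ikj})
\]
is available. Division by $c_i$ gives the second expression. The sum $F_{ijkl}+F_{klij}$ equals the third expression plus terms of the second kind, so the third is available too.

For symmetric $B$, the product $\gamma_i\,\mu^\top B\mu'$ is a combination of expressions of the second kind, and
\[
(\mu^\top B\mu')^2=\tfrac12\sum_{i,j,k,l}B_{ik}B_{jl}\big(\mu_i\mu_j\mu_k'\mu_l'+\mu_k\mu_l\mu_i'\mu_j'\big).\qedhere
\]
\end{proof}

\subsection{$K+1$ Individuals Suffice}

In this subsection the assumptions of Theorem \ref{th:upper} hold. Let $Q^+:=(Q^\top Q)^{-1}Q^\top$ and $B_i:=(Q^+)^\top S_iQ^+$. Since $Q^+\Pi=0$, $Q^+\one=\one$ and $S_i\one=0$, we have $B_i=\Pi_0B_i\Pi_0$. We first estimate $\beta:=(r,B_1,\dots,B_N)$.

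For $\beta'=(r',B_1',\dots,B_N')$ with $r'\in[0,r_{\rm ub}]$ and symmetric $B_i'$, define
\begin{align*}
\ell_M(\beta'):={}&\frac1M\sum_{0<m'-m<L}\ \sum_{i=1}^N\Big(\gamma_i(m,m')-e^{-r'(t_{m'}-t_m)}\mu_m^\top\Pi_0B_i'\Pi_0\mu_{m'}\Big)^2\\
&+\sum_{i=1}^N\|B_i'-\Pi_0B_i'\Pi_0\|_F^2 ,
\end{align*}
where $m,m'\le M$ and $\|\cdot\|_F$ is the Frobenius norm. By \eqref{eq:gamma}, $\ell_M(\beta)=0$.

\begin{lemma}[Unique Minimum]\label{lem:coercive}
For all large $M$ and all $\beta'$, we have $\ell_M(\beta')\ge\kappa|\beta'-\beta|^2$.
\end{lemma}

\begin{proof}
Let $S_i':=Q^\top\Pi_0B_i'\Pi_0Q$ and $\delta:=r'-r$. Then $S_i'\one=0$ and
$\Pi_0B_i'\Pi_0-B_i=(Q^+)^\top(S_i'-S_i)Q^+$.
Fix a good window with frames $A_1<\dots<A_4$. Let $\varepsilon$ be the largest absolute residual in $\ell_M$, over all individuals and all pairs in this window. Each pair lies in at most $L$ windows. By (A2), it therefore suffices to prove
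\begin{equation}\label{eq:claim}
|\delta|+\max_i\|S_i'-S_i\|\le C\varepsilon .
\end{equation}

Shift the positions so that the window starts at zero, and let $E_k:=\diag(e^{\delta t_m})_{m\in A_k}$. For $k<l$,
\begin{equation}\label{eq:scaled}
x_{A_k}^\top S_i'x_{A_l}=E_k^{-1}\,x_{A_k}^\top S_ix_{A_l}\,E_l+O(\varepsilon).
\end{equation}
If $R$ is symmetric and $R\one=0$, then $P_{A_1}^\top RP_{A_2}$ is the matrix $x_{A_1}^\top Rx_{A_2}$ bordered by zeros. As the inverses of $P_{A_1}$ and $P_{A_2}$ are bounded, \eqref{eq:scaled} has two consequences. First, $\|S_i'-S_i\|\le C(\varepsilon+|\delta|)$. Second, $S_i'$ is within $O(\varepsilon)$ of a matrix of rank at most $\rank S_i$.

It remains to show $|\delta|\le C\varepsilon$. Since $\delta$ is bounded, we may assume $\varepsilon\le1$, and then all matrices are bounded. Choose an admixed individual $i$, so that $S:=S_i$ has rank $j\ge1$. Keeping the $j$ eigenvalues of $S'_i$ of largest modulus gives a symmetric matrix $S''=S_i'+O(\varepsilon)$ of rank at most $j$.

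For $j$-element subsets $a_k\subseteq A_k$, put $[k,l]_R:=\det(x_{a_k}^\top Rx_{a_l})$. A symmetric $R$ of rank at most $j$ can be written as $W\Lambda W^\top$, where $W$ has $j$ orthonormal columns and $\Lambda$ is diagonal. Then $[k,l]_R=\det(x_{a_k}^\top W)\det\Lambda\,\det(x_{a_l}^\top W)$, and hence
\begin{equation}\label{eq:tetrad}
[1,2]_R\,[3,4]_R=[1,3]_R\,[2,4]_R .
\end{equation}
This is a block version of the tetrad identity from factor analysis.

For $R=S$, we have $\det\Lambda\ne0$ and $W^\top\one=0$. So $x_{A_k}^\top W$ has smallest singular value at least $\sigma$. By the Cauchy--Binet formula, we can choose the $a_k$ such that both sides of \eqref{eq:tetrad} have modulus at least $\kappa$ for $R=S$. By \eqref{eq:scaled},
\[
[k,l]_{S''}=e^{\delta(t_{a_l}-t_{a_k})}[k,l]_S+O(\varepsilon)\qquad(k<l).
\]
Inserting this into \eqref{eq:tetrad} for $R=S''$ yields $|e^{2\delta(t_{a_3}-t_{a_2})}-1|\le C\varepsilon$. As $\kappa_d\le t_{a_3}-t_{a_2}\le C$, this proves \eqref{eq:claim}.
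\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $\hat K:=1+\rank\hat\Pi_0$, which is consistent by Lemma \ref{lem:space}. Since $\tau\ge1$, no row of $\Pi$ vanishes. For almost every $y$, the vector $c:=\Pi y$ thus has no zero entry, and $a:=Q^+y$ has distinct nonzero entries. Fix such a $y$.

\emph{Estimation of $\beta$.} By Lemma \ref{lem:square}, every squared residual in $\ell_M$ is estimable given $\Pi$. Let $\hat\ell_M$ be the empirical version of $\ell_M$, with $\hat\Pi_0$ also in the penalty, and let $\hat\beta$ minimize it. The function $\hat\ell_M$ is a polynomial of degree at most two in the $B_i'$. Its coefficients are local averages that are uniformly Lipschitz in $r'\in[0,r_{\rm ub}]$, and in $\hat\Pi$ near $\Pi$. Lemma \ref{lem:clt} on a finite grid of values of $r'$ gives
\[
\sup_{\beta'}\frac{|\hat\ell_M(\beta')-\ell_M(\beta')|}{1+|\beta'|^2}\to0\quad\text{in probability}.
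\]
By Lemma \ref{lem:coercive}, a minimizer exists with probability tending to one, and $\hat\beta\to\beta$. The point $\beta$ is interior, so $\nabla\hat\ell_M(\hat\beta)=0$ with probability tending to one. Lemma \ref{lem:coercive} also gives $\nabla\ell_M(\beta)=0$ and $\nabla^2\ell_M(\beta)\succeq2\kappa I$. By Lemma \ref{lem:calc}(c), $\hat\beta$ is regular.

\emph{Estimation of $Q$.} Let $v:=(I-\Pi)y=Qa$, and let $\mathcal M$ be the $N\times N$ matrix with $i$th row $(2B_iv+v_ie_i)^\top(I-\Pi)$. For $b\in\R^K$,
\[
(\mathcal MQb)_i=2a^\top S_ib+(q_i^\top a)(q_i^\top b)=\sum_kq_{i,k}a_kb_k .
\]
Since $\mathcal M\Pi=0$, this shows $\mathcal M=Q\diag(a)Q^+$. The nonzero eigenvalues of $\mathcal M$ are therefore the $a_k$, and they are simple. The eigenprojection of $a_k$ is $Qe_ke_k^\top Q^+$, and it maps $\one$ to the $k$th column of $Q$.

Define $\hat{\mathcal M}$ in the same way from $\hat\beta$ and $\hat\Pi$. Let the columns of $\hat Q$ be the images of $\one$ under the eigenprojections for its $\hat K$ eigenvalues of largest modulus. Simple real eigenvalues stay simple and real under small real perturbations, and their eigenprojections are smooth. Lemmas \ref{lem:calc}(a) and \ref{lem:clt} complete the proof.
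\end{proof}

\begin{remark}[Differentiation of the Sources]
By Lemma \ref{lem:calc}(a), $\hat Q^+(M^{-1}\sum U_m)(\hat Q^+)^\top$ is regular with centre $M^{-1}\sum x_mx_m^\top$. So the mean squared differences in allele frequency between the unsampled populations are also estimated at rate $M^{-1/2}$.
\end{remark}

\subsection{$K$ Individuals Do Not Suffice}

We construct dependent allele frequencies whose correlations exactly cancel those caused by linkage. This amounts to solving a linear equation for their law. The main point is that the solution is positive for every number of markers, which we prove by an induction of the kind used for cluster expansions.

\begin{proof}[Proof of Theorem \ref{th:lower}]
We describe the construction for $(Q,r)$. It involves a small $\varepsilon>0$ and a large integer $b$. The resulting law of the data will depend only on $N$, $\varepsilon$ and $b$. Using the same $\varepsilon$ and $b$ for $(Q',r')$ then proves the theorem.

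\emph{Step 1: The linear equation.} Let $Q^-$ be a right inverse of $Q$ and $\mathcal U:=\{-\varepsilon,0,\varepsilon\}^N$, with $\varepsilon$ so small that $\|Q^-u\|_\infty\le1/4$ on $\mathcal U$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on a finite set that contains $0$, spans $\ker Q$ and lies in $[-1/4,1/4]^K$. Put
\[
x_{nb}:=Q^-u_n+\xi_n\quad(n\ge1),\qquad x_m:=0\quad\text{if }b\nmid m,
\]
where the $\mathcal U$-valued process $(u_n)$ is independent of $(\xi_n)$ and still has to be chosen. At markers with $b\nmid m$, the genotypes are Bin$(2,1/2)$ and independent of everything else. So we only consider the markers $b,2b,\dots$.

Let $Z_m\in\{1,\dots,K\}^{2N}$ be the joint hidden state, and $\pi$ its law. Let $F_z(g,u)$ be the probability of the genotype vector $g$ at marker $nb$, given $Z_{nb}=z$ and $u_n=u$. Since $Qx_{nb}=u_n$, the matrix $F:=\sum_z\pi(z)F_z$ has entries
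\[
F(g,u)=\prod_{i=1}^N\binom2{g_i}\Big(\frac{1+u_i}2\Big)^{g_i}\Big(\frac{1-u_i}2\Big)^{2-g_i}.
\]
It depends only on $N$ and $\varepsilon$. It is invertible, being a tensor power of the matrix that evaluates a basis of the quadratic polynomials at three distinct points. The matrices $H_z:=F^{-1}F_z$ have column sums one, and $\sum_z\pi(z)H_z=I$. Let
\[
\mathcal H_n:=\E\big(H_{Z_b}\otimes\dots\otimes H_{Z_{nb}}\big),\qquad\mathcal H_0:=1 .
\]
If $(u_1,\dots,u_n)$ has the probability vector $3^{-Nn}f_n$, then the genotypes at $b,\dots,nb$ have the probability vector $3^{-Nn}F^{\otimes n}\mathcal H_nf_n$. It therefore suffices to find a process with $\mathcal H_nf_n=\one$ for all $n$, and to check (A2).

\emph{Step 2: A recursion.} In this proof, $\|\cdot\|$ is the maximal absolute row sum. The transition matrix from $Z_{(k-1)b}$ to $Z_{kb}$ has the form $\one\pi^\top+\Delta_k$. All chains are refreshed between these markers with probability at least $1-2Ne^{-r\kappa_db}$, so $\|\Delta_k\|\le4Ne^{-r\kappa_db}$. In
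\[
\mathcal H_n=\sum_{z_1,\dots,z_n}\pi(z_1)\prod_{k=2}^n\big(\pi(z_k)+\Delta_k(z_{k-1},z_k)\big)\,H_{z_1}\otimes\dots\otimes H_{z_n},
\]
expand the product, and sort the terms by the last index $n-l+1$ that carries a factor $\pi$. This gives
\begin{equation}\label{eq:rec}
\mathcal H_n=\mathcal H_{n-1}\otimes I+\sum_{l=2}^n\mathcal H_{n-l}\otimes W_{n,l},\qquad \|W_{n,l}\|\le\delta^{l-1}.
\end{equation}
Here $W_{n,l}$ acts on the last $l$ coordinates and contains $l$ factors $H_z$ and $l-1$ factors $\Delta_k$, so that we may take $\delta:=4Ne^{-r\kappa_db}\max_z\|H_z\|^2$. Choose $b$ so large that $\delta\le1/400$.

\emph{Step 3: Inversion.} For an operator $E$ on functions on $\mathcal U^n$, let
\[
\tn{E}_n:=\inf\Big\{\sum_{l=0}^n3^l\|E_l\|:\ E=\sum_{l=0}^nI^{\otimes(n-l)}\otimes E_l\Big\}.
\]
This norm is submultiplicative, because $3^{\max(l,l')}\le3^{l+l'}$. The identity has norm one, and $\tn{E\otimes I}_{n+1}\le3\tn E_n$. We claim that $\mathcal H_n$ is invertible and that
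\begin{equation}\label{eq:R}
R_n:=\mathcal H_n^{-1}(\mathcal H_{n-1}\otimes I)\quad\text{satisfies}\quad\tn{R_n-I^{\otimes n}}_n\le\tfrac12 .
\end{equation}
This holds for $n=1$, as $\mathcal H_1=I$. Suppose that it holds up to $n-1$. For $j\le k\le n-1$, let $R_{j,k}:=\mathcal H_k^{-1}(\mathcal H_j\otimes I^{\otimes(k-j)})$. For $j<k$ we have $R_{j,k}=R_k(R_{j,k-1}\otimes I)$, and so $\tn{R_{j,k}}_k\le(9/2)^{k-j}$. By \eqref{eq:rec},
\[
(\mathcal H_{n-1}^{-1}\otimes I)\mathcal H_n-I^{\otimes n}=\sum_{l=2}^n(R_{n-l,n-1}\otimes I)(I^{\otimes(n-l)}\otimes W_{n,l}).
\]
The norm $\tn\cdot_n$ of the right-hand side is at most
\[
\sum_{l\ge2}3\,(9/2)^{l-1}\,3^l\delta^{l-1}=9\sum_{j\ge1}(27\delta/2)^j\le\tfrac13 .
\]
The Neumann series now gives invertibility and \eqref{eq:R}.

\emph{Step 4: Positivity.} Let $f_n:=\mathcal H_n^{-1}\one$, so that $f_0=1$ and $f_n=R_n(f_{n-1}\otimes\one)$. We claim that
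\begin{equation}\label{eq:harnack}
\tfrac12f_{n-1}(u_1,\dots,u_{n-1})\le f_n(u_1,\dots,u_n)\le\tfrac32f_{n-1}(u_1,\dots,u_{n-1}).
\end{equation}
Suppose that this holds for all smaller indices. Then $f:=f_{n-1}\otimes\one$ is positive, and changing its last $l$ arguments changes its value by at most a factor $3^l$. Hence $|(I^{\otimes(n-l)}\otimes E_l)f|\le3^l\|E_l\|f$ pointwise, and so $|Ef|\le\tn E_nf$ for every $E$. Together with \eqref{eq:R}, this proves \eqref{eq:harnack}.

\emph{Step 5: The process.} Let $\Sigma$ denote summation over the last coordinate. As the $H_z$ have column sums one, $\Sigma\mathcal H_n=\mathcal H_{n-1}\Sigma$. Applying this to $f_n$ gives $\Sigma f_n=3^Nf_{n-1}$. Thus the $3^{-Nn}f_n$ are consistent probability vectors, and they define a process $(u_n)_{n\ge1}$.

By \eqref{eq:harnack}, every possible value of $x_{nb}$ has conditional probability at least $\kappa$ given the past. These values span $\R^K$, so $K-1$ of them complete $\one$ to a basis. Split the markers $b,2b,\dots$ into consecutive groups of size $4(K-1)$. Given the past, each group shows four successive copies of these $K-1$ values with probability bounded away from zero. By the strong law for bounded martingale differences, such groups almost surely have positive lower density. Hence (A2) holds with $L=4b\max(K,K')$ and a deterministic $\sigma>0$.
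\end{proof}

\subsection{Arbitrary Rank}

For a set $A$ of markers, let
\[
\nu_i(A):=\sum_{k=1}^Kq_{i,k}\prod_{m\in A}x_{k,m}.
\]
This is the moment that one haplotype would have without recombination. The vector $\nu(A)$ lies in $V$, and $\nu(\emptyset)=\one$. The following lemma shows that redundancy can take the place of independent replicates of an individual.

\begin{lemma}[Unbiased Products]\label{lem:products}
Let all markers below lie in one window, and let $r<\infty$.
\begin{itemize}
\item[(a)] If $i_1,\dots,i_n$ are distinct and $2n\le\tau$, then $\prod_{a=1}^n\gamma_{i_a}(m_a,m_a')$ is estimable given $\Pi$.
\item[(b)] For arbitrary $i_1,\dots,i_n$, the product $\prod_{a=1}^n\nu_{i_a}(A_a)$ is estimable given $(\Pi,r)$ if its \emph{weight} $\sum_a|A_a|$ is at most $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
For $v\in V$ and $|\mathcal I|\le\tau$, the equation $\Pi v=0$ gives
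\begin{equation}\label{eq:replace}
v_{\mathcal I}=-\Pi_{\mathcal I\mathcal I}^{-1}\Pi_{\mathcal I\mathcal I^c}\,v_{\mathcal I^c}.
\end{equation}
Consider a product of $s$ entries of vectors from $V$, and a set $\mathcal I_0$ with $|\mathcal I_0|+s\le\tau$. Go through the factors in turn. Let $\mathcal I$ consist of $\mathcal I_0$ and the indices of the factors already treated. If the current index lies in $\mathcal I$, replace the factor using \eqref{eq:replace}, and continue with each resulting term separately. This writes the product as a linear combination of products with distinct indices outside $\mathcal I_0$. The coefficients are smooth functions of $\Pi$.

(a) Insert $\gamma_i(m,m')=\E(g_{i,m}g_{i,m'})-\mu_{i,m}\mu_{i,m'}$ and expand. In each term, let $\mathcal I_0$ be the set of individuals that contribute a factor $\E(g_{i,m}g_{i,m'})$, and rewrite the product of the means as above. All factors then belong to different individuals. By independence, their product is the expectation of a product of entries of $g$.

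(b) Let every marker of a nonempty set $A$ pick one of the two haplotypes of individual $i$, uniformly and independently. Put two markers into the same class if they pick the same haplotype and this haplotype is not refreshed between them. The probability $\omega_{\mathcal P}$ of obtaining the partition $\mathcal P$ of $A$ is a known polynomial in the $e^{-rd_m}$. Different classes have independent ancestries with law $q_i$. Therefore
\[
\E\prod_{m\in A}g_{i,m}=\sum_{\mathcal P}\omega_{\mathcal P}\prod_{A'\in\mathcal P}\nu_i(A'),\qquad
\omega_{\{A\}}=2^{1-|A|}e^{-r(t_{\max A}-t_{\min A})}\ge\kappa .
\]
We may omit empty sets $A_a$. Fix the weight, and use downward induction on $n$, which is at most the weight. By the first paragraph, we may assume that the $i_a$ are distinct. Then $\E\prod_a\prod_{m\in A_a}g_{i_a,m}$ equals $\prod_a\omega_{\{A_a\}}$ times the desired product, plus a linear combination of products of the same weight with more factors. The latter are absent if all $A_a$ are singletons, and estimable by induction otherwise.
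\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rank}]
We estimate $K$, $r$ and $Q$ in this order. All sums over sets of markers run over configurations in $\{1,\dots,M\}$ that fit into one window, each counted once.

\emph{Step 1: The number of populations.} For $j$ distinct individuals $\mathcal I=(i_1,\dots,i_j)$ and sets $A=\{m_1<\dots<m_j\}<A'=\{m'_1<\dots<m'_j\}$, define the mixed discriminant
\[
D_{\mathcal I}(A,A'):=\sum_{\rho,\rho'}\sgn(\rho\rho')\prod_{a=1}^j\gamma_{i_a}\big(m_{\rho(a)},m'_{\rho'(a)}\big),
\]
where $\rho,\rho'$ run over the permutations of $\{1,\dots,j\}$. Since
$S_i=\frac12\sum_{k<l}q_{i,k}q_{i,l}(e_k-e_l)(e_k-e_l)^\top$, equation \eqref{eq:gamma} gives
\[
D_{\mathcal I}(A,A')=e^{-r(t_{A'}-t_A)}\sum_Ew_{\mathcal I}(E)\det(E^\top x_A)\det(E^\top x_{A'}).
\]
Here $E$ runs over the $K\times j$ matrices with columns $e_{k_a}-e_{l_a}$, $k_a<l_a$, and $w_{\mathcal I}(E):=\prod_a\frac12q_{i_a,k_a}q_{i_a,l_a}>0$.

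For $j\ge K$, the columns of $E$ are linearly dependent, so $D_{\mathcal I}=0$. For $j=K-1$, the matrix $(e_1,E)^\top P_A$ is block triangular, which shows $\det(E^\top x_A)=\det(e_1,E)\det P_A$. Hence
\begin{equation}\label{eq:D}
D_{\mathcal I}(A,A')=\lambda_{\mathcal I}\,e^{-r(t_{A'}-t_A)}\det P_A\det P_{A'},
\end{equation}
where $\lambda_{\mathcal I}:=\sum_Ew_{\mathcal I}(E)\det(e_1,E)^2>0$.

For $1\le j\le\tau/4$, fix two disjoint groups $\mathcal I_1,\mathcal I_2$ of $j$ individuals, and let
\[
\Phi_j:=\frac1M\sum_{A<A',\ |A|=|A'|=j}D_{\mathcal I_1}(A,A')D_{\mathcal I_2}(A,A').
\]
We have $\Phi_j=0$ for $j\ge K$. By \eqref{eq:D} and (A2), $\Phi_{K-1}\ge\kappa$ for large $M$. By Lemma \ref{lem:products}(a), there are empirical versions $\hat\Phi_j=\Phi_j+O_{\PP}(M^{-1/2})$. So
\[
\hat K:=1+\max\{j\le\hat\tau/4:\ \hat\Phi_j>M^{-1/4}\}
\]
is consistent. From now on, we may treat $K$ as known.

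\emph{Step 2: The admixture time.} Fix four disjoint groups $\mathcal I_1,\dots,\mathcal I_4$ of $K-1$ individuals. For sets $A_1<\dots<A_4$ of $K-1$ markers each, let
\begin{align*}
Y&:=D_{\mathcal I_1}(A_1,A_2)D_{\mathcal I_2}(A_3,A_4)\,D_{\mathcal I_3}(A_1,A_2)D_{\mathcal I_4}(A_3,A_4),\\
Y'&:=D_{\mathcal I_1}(A_1,A_2)D_{\mathcal I_2}(A_3,A_4)\,D_{\mathcal I_3}(A_1,A_3)D_{\mathcal I_4}(A_2,A_4).
\end{align*}
Both are estimable given $\Pi$, because $8(K-1)\le\tau$. By \eqref{eq:D}, $Y\ge0$ and $Y'=e^{-2r(t_{A_3}-t_{A_2})}Y$. Moreover, $Y\ge\kappa$ if the four sets are frames. Thus
\[
\Psi_M(r'):=\frac1M\sum_{A_1<\dots<A_4}\big(Y'-e^{-2r'(t_{A_3}-t_{A_2})}Y\big)
\]
vanishes at $r$, and for large $M$ its derivative is at least $\kappa$ on $[0,r_{\rm ub}]$. As in the proof of Theorem \ref{th:upper}, its empirical version approximates it uniformly in probability. With probability tending to one, the empirical version therefore has a zero $\hat r\in[0,r_{\rm ub}]$, and every such zero is consistent. By Lemma \ref{lem:calc}(c), $\hat r$ is regular.

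\emph{Step 3: The ancestries.} We use Cayley's first hyperdeterminant of a $K\times K\times K\times K$ array,
\[
\Det T:=\frac1{K!}\sum_{\rho_1,\dots,\rho_4}\sgn(\rho_1\rho_2\rho_3\rho_4)\prod_{k=1}^KT_{\rho_1(k)\rho_2(k)\rho_3(k)\rho_4(k)} .
\]
Two classical properties follow directly from the definition. Applying a matrix $P$ to one index multiplies $\Det T$ by $\det P$. If $T_{kk'll'}=\delta_{kk'}\delta_{ll'}R_{kl}$, then $\Det T$ is the permanent of $R$.

Take $A_1<\dots<A_4$ as in Step 2. Index the columns of $P_{A_s}$ by the subsets $a_s\subseteq A_s$ with at most one element, where the empty set stands for the column $\one$. For indeterminates $z$ and $y=(y_1,\dots,y_N)^\top$, let
\[
T_{a_1a_2a_3a_4}:=z\,\one^\top\nu(a_1\cup a_2\cup a_3\cup a_4)+\big(\one^\top\nu(a_1\cup a_2)\big)\big(y^\top\nu(a_3\cup a_4)\big).
\]
Let $w:=Q^\top\one$, $u:=Q^\top y$ and $R_{kl}:=w_k(z\delta_{kl}+u_l)$. Then $T$ arises from the array $\delta_{kk'}\delta_{ll'}R_{kl}$ by applying $P_{A_1}^\top,\dots,P_{A_4}^\top$ to the four indices. Expanding the permanent of $R$ gives
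\[
\Det T=\Theta_0\sum_{j=0}^Kj!\,z^{K-j}\,s_j(Q^\top y),\qquad \Theta_0:=\prod_{k=1}^Kw_k\prod_{s=1}^4\det P_{A_s},
\]
where $s_j$ is the $j$th elementary symmetric polynomial.

Let $j!\,\Theta_j(y)$ be the coefficient of $z^{K-j}$ in $\Det T$. Summing over all $A_1<\dots<A_4$, we obtain
\begin{equation}\label{eq:ratio}
s_j(Q^\top y)=\frac{M^{-1}\sum\Theta_0\Theta_j(y)}{M^{-1}\sum\Theta_0^2},\qquad j=1,\dots,K .
\end{equation}
By (A2), the denominator is at least $\kappa$ for large $M$. In the defining sum of $\Det T$, every marker of $A_1\cup\dots\cup A_4$ occurs exactly once in each term. So $\Theta_0^2$ and the coefficients of $\Theta_0\Theta_j(y)$ are known linear combinations of products of weight $8(K-1)$. By Lemma \ref{lem:products}(b), they are estimable given $(\Pi,r)$.

Let $\chi(Q)$ be the vector of all coefficients of the polynomials $s_j(Q^\top y)$. By Lemma \ref{lem:calc}, the empirical version of \eqref{eq:ratio} gives a regular estimator $\hat\chi$ of $\chi(Q)$. Let $\hat Q$ minimize $|\chi(\tilde Q)-\hat\chi|$ over the compact set of $N\times K$ ancestry matrices $\tilde Q$. The vector $\chi(Q)$ determines the polynomial $\prod_k(z+y^\top Qe_k)$. By unique factorization, it determines the columns of $Q$ up to their order. Hence $\hat Q$ is consistent.

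Suppose finally that the columns are distinct. The derivative of this polynomial in a direction $\dot Q$ is
\[
\sum_k(y^\top\dot Qe_k)\prod_{l\ne k}(z+y^\top Qe_l).
\]
If it vanishes, inserting $z=-y^\top Qe_k$ shows $\dot Qe_k=0$ for each $k$. So $\chi$ is an immersion at $Q$, which is a relative interior point of the set of ancestry matrices. The nearest-point projection onto an embedded smooth manifold is smooth near the manifold. After ordering its columns, $\hat Q$ is therefore a smooth function of $\hat\chi$ near $\chi(Q)$. Lemmas \ref{lem:calc}(a) and \ref{lem:clt} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:K}]
Let $n:=8(K-1)$. As long as the redundancy is smaller than $n$, delete at most $n$ rows so that the rank drops. This cannot happen $K$ times, since $N>Kn$ and a nonempty family of rows has positive rank. So some nonempty subsample has redundancy at least $n$. Apply Theorem \ref{th:rank} to the first subsample, in a fixed order, for which $\hat\tau$ is largest. By Lemma \ref{lem:space}, with probability tending to one this is a deterministic subsample of largest redundancy.
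\end{proof}

\subsection{The Statistical Test}

\begin{proof}[Proof of Theorem \ref{th:test}]
For a symmetric matrix $\Pi'$, let $\zeta_m(\Pi')$ be defined like $\hat\zeta_m$, with $\Pi'$ in place of $\hat\Pi$. Write $\zeta_m:=\zeta_m(\Pi)$.

(a) The markers are independent, so $\E\zeta_m(\Pi')=\sum_{m'}(\mu_m^\top\Pi'\mu_{m'})^2$. This function and its gradient vanish at $\Pi$. By Lemma \ref{lem:calc}(b), $\sum_m\hat\zeta_m=\sum_m\zeta_m+O_{\PP}(1)$.

Since $\E(\Pi U_m\Pi)=0$, the variables $\tr(\Pi U_m\Pi U_{m'})$ are centred and, for distinct pairs, uncorrelated. Hence $M^{-1/2}\sum_m\zeta_m$ has variance $v_M:=M^{-1}\sum_m\E\zeta_m^2$. With probability at least $\kappa_p^{2N}$, all individuals are heterozygous at both $m-1$ and $m$. In that case $U_{m-1}=U_m=-I$, and $\tr(\Pi U_m\Pi U_{m-1})=\tr\Pi\ge1$. So $v_M\ge\kappa$ for $M\ge2$. Lemma \ref{lem:calc}(b) gives $M^{-1}\sum_m\hat\zeta_m^2=v_M+o_{\PP}(1)$, and Lemma \ref{lem:clt} proves the claim.

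(b) In \eqref{eq:UU}, every term that contains $\mu$ or $\mu'$ is annihilated by $\Pi$. This leaves
\[
\E\tr(\Pi U_m\Pi U_{m'})=(\tr\Pi\Gamma)^2+\|\Pi\Gamma\Pi\|_F^2+2\sum_{i=1}^N\Pi_{ii}^2\gamma_i^2 .
\]
By assumption, there is an $i$ with $\Pi_{ii}>0$ and $S_i\ne0$. In a good window, $\|x_{A_1}^\top S_ix_{A_2}\|_F\ge\sigma^2\|S_i\|_F$, so the window contains a pair with $\gamma_i^2\ge\kappa$. By (A2), $M^{-1}\sum_m\E\zeta_m\ge\kappa$ for large $M$. By Lemma \ref{lem:calc}(b), the numerator of $T_M$ is at least $\kappa M$ with probability tending to one. The denominator is at most $C\sqrt M$.
\end{proof}

\section{Discussion}

In the unsupervised setting, the choice between the two models decides what can be learned. The Admixture Model needs outside information to determine the ancestries. In the Linkage Model, $K+1$ unphased genomes in general position contain this information, under marker conditions that are already used in the supervised setting. The rate $M^{-1/2}$ is the best possible. Indeed, for positive ancestries, parameters at this distance give laws of the hidden chains with bounded Kullback--Leibler divergence.

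The results also clarify the meaning of $K$. Methods based on the spectrum of the genotype covariance estimate $\rank Q$, which counts only the directions in which the sampled individuals differ. Theorem \ref{th:rank} and Corollary \ref{cor:K} estimate the number of populations that contributed to their genomes. This confirms the suggestion of \citet{heinzelL} that the hidden Markov structure can be used to choose $K$.

Several limitations remain. As in \citet{heinzelL}, the distances between markers are bounded below, so the genetic length grows with $M$, and there is no linkage disequilibrium within the ancestral populations. We have not evaluated the estimators on data and do not claim that they are efficient. They use moments of high order, and their variances may be large for weakly differentiated populations. Theorem \ref{th:lower} is a worst-case statement over the allele frequencies, it uses a sufficiently large window length $L$, and it concerns unphased data. Phasing or a stochastic model for the frequencies may lower the threshold. Finally, we have not optimized the constant $8$ in Theorem \ref{th:rank}, and the exact number of individuals needed when $\rank Q<K$ is open.

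\begin{thebibliography}{99}
\small

\bibitem[Alexander et al.(2009)]{alexander}
D.~H. Alexander, J.~Novembre and K.~Lange. Fast model-based estimation of ancestry in unrelated individuals. \emph{Genome Research} 19:1655--1664, 2009.

\bibitem[Allman et al.(2009)]{allman}
E.~S. Allman, C.~Matias and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics} 37:3099--3132, 2009.

\bibitem[Anandkumar et al.(2014)]{anandkumar}
A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade and M.~Telgarsky. Tensor decompositions for learning latent variable models. \emph{Journal of Machine Learning Research} 15:2773--2832, 2014.

\bibitem[Berk(1973)]{berk}
K.~N. Berk. A central limit theorem for $m$-dependent random variables with unbounded $m$. \emph{Annals of Probability} 1:352--354, 1973.

\bibitem[Bonhomme(2012)]{bonhomme}
S.~Bonhomme. Functional differencing. \emph{Econometrica} 80:1337--1385, 2012.

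\bibitem[Cabreros and Storey(2019)]{cabreros}
I.~Cabreros and J.~D. Storey. A likelihood-free estimator of population structure bridging admixture models and principal components analysis. \emph{Genetics} 212:1009--1029, 2019.

\bibitem[Chang(1996)]{chang}
J.~T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. \emph{Mathematical Biosciences} 137:51--73, 1996.

\bibitem[Chen and Storey(2015)]{chen}
X.~Chen and J.~D. Storey. Consistent estimation of low-dimensional latent structure in high-dimensional data. arXiv:1510.03497, 2015.

\bibitem[Dette et al.(2026)]{dette}
H.~Dette, C.~S. Heinzel, Z.~K. Lange and P.~Pfaffelhuber. Testing for single-population ancestry in the Admixture Model. arXiv:2606.01990, 2026.

\bibitem[Falush et al.(2003)]{falush}
D.~Falush, M.~Stephens and J.~K. Pritchard. Inference of population structure using multilocus genotype data: linked loci and correlated allele frequencies. \emph{Genetics} 164:1567--1587, 2003.

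\bibitem[Gassiat et al.(2016)]{gassiat}
E.~Gassiat, A.~Cleynen and S.~Robin. Inference in finite state space non parametric hidden Markov models and applications. \emph{Statistics and Computing} 26:61--71, 2016.

\bibitem[Heinzel(2025a)]{heinzelL}
C.~S. Heinzel. Statistical test to compare the Linkage Model and the Admixture Model based on central limit results. arXiv:2509.12734, 2025.

\bibitem[Heinzel(2025b)]{heinzelA}
C.~S. Heinzel. Consistency and central limit results for the maximum likelihood estimator in the Admixture Model. \emph{Theoretical Population Biology}, 2025. arXiv:2507.19564.

\bibitem[Heinzel et al.(2025)]{hbp}
C.~S. Heinzel, F.~Baumdicker and P.~Pfaffelhuber. Revealing the range of equally likely estimates in the admixture model. \emph{G3}, jkaf142, 2025.

\bibitem[Leh\'ericy(2019)]{lehericy}
L.~Leh\'ericy. Consistent order estimation for nonparametric hidden Markov models. \emph{Bernoulli} 25:464--498, 2019.

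\bibitem[Loh et al.(2013)]{loh}
P.-R. Loh, M.~Lipson, N.~Patterson, P.~Moorjani, J.~K. Pickrell, D.~Reich and B.~Berger. Inferring admixture histories of human populations using linkage disequilibrium. \emph{Genetics} 193:1233--1254, 2013.

\bibitem[Neyman and Scott(1948)]{neyman}
J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica} 16:1--32, 1948.

\bibitem[Pritchard et al.(2000)]{pritchard}
J.~K. Pritchard, M.~Stephens and P.~Donnelly. Inference of population structure using multilocus genotype data. \emph{Genetics} 155:945--959, 2000.

\bibitem[van Waaij(2022)]{vanwaaij}
J.~van Waaij. Necessary and sufficient conditions for identifiability in the admixture model. arXiv:2202.05540, 2022.

\end{thebibliography}

\end{document}
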